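# Admissible Block Lengths for Subsampling in Cointegrating Regression with Endogeneity and Long or Semi-Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling in nonlinear cointegrating regression has been justified by a mixing condition on blocks that contain both the regressor shocks and the regression errors. For a single Gaussian ARFIMA series of length $N$, this condition holds for every block length $b=o(N)$. We ask whether endogeneity changes this, and find that it does. For fractional or tempered fractional shocks and ARMA errors, we give a necessary and sufficient condition on $b$. Under long memory it is $b=o(N)$ when innovations and errors have a nonsingular long-run covariance matrix, $b=o(N/\log^2N)$ when they are perfectly coherent at frequency zero only, and $b=o(N^{1/3})$ when one noise sequence drives both. Tempering at rate $\lambda$ changes the last threshold to $N\lambda^{2/3}$. No threshold depends on the memory parameter. The customary choice $b\asymp N^{1/2}$ can therefore fail, and we exhibit a test whose size then tends to $1/2$. We also find the exact orders of the canonical correlation between blocks and of the variance of the best linear estimator of the regressor's drift.

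## 1 Introduction

Consider the cointegrating regression
$$y_k=f(x_k)+u_k,\qquad x_k=\sum_{j=1}^kX(j),\qquad k=1,\dots,N, \tag{1}$$
where the shocks $X(j)$ have long memory (LM) or semi-long memory (SLM). The regressor is *endogenous* when the errors $u_k$ depend on the innovations that generate the shocks.

Wang and Phillips (2012, 2016) introduced kernel tests for the form of $f$. Mosaferi, Kaiser and Nordman (2023), henceforth MKN, calibrate these tests by adapting the subsampling method of Politis and Romano (1994). Their theorems assume a *subsampling condition*: distant blocks of the bivariate series $(X(k),u_k)$ must be asymptotically independent. They use blocks of length proportional to $N^{1/2}$, as recommended for scalar series by Hall, Jing and Lahiri (1998) and Zhang, Lahiri and Nordman (2022).

For scalar Gaussian LM series with memory parameter $d$, the condition is well understood. Betken and Wendler (2018) obtained it for $b=O(N^{1-d-\epsilon})$, which always includes $N^{1/2}$. Bai and Taqqu (2017) obtained it for all $b=o(N)$, and extended this to vectors with uncorrelated components. For correlated components, Bai, Taqqu and Zhang (2016) gave a bound involving the smallest eigenvalue of the block covariance matrix. That bound requires $b=o(N^{1-2d})$ even when the eigenvalue stays away from zero.

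Endogeneity is precisely correlation between the components, and we know of no study of how it affects the admissible block lengths. This article gives an exact answer for the standard parametric models. Each component of $(X(k),u_k)$ may admit all $b=o(N)$ while the pair admits only $b=o(N^{1/3})$. Our bounds are uniform in the strength of endogeneity and in the tempering parameter, so they also describe the transitions between regimes.

Section 2 states the models, and Section 3 reviews the measures of dependence. Section 4 contains the main results, which Section 5 applies to the designs of MKN. Section 6 treats estimation of a drift, and Section 7 concludes. Proofs are in Section A.

We write $B$ for the backshift operator and $\mathbb I$ for an indicator. Positive constants $c,C$ may change from line to line and never depend on $N$, $b$, the lag $\ell$, or the parameters $\sigma,\lambda$ below. The relation $a\asymp a'$ means $ca'\le a\le Ca'$.

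## 2 Models and Assumptions for Shocks and Errors

Let $\{\xi(k)\}$ and $\{\zeta(k)\}$ be independent i.i.d. sequences with mean zero and variance one. Define
$$X(k)=A_0(B)(1-e^{-\lambda}B)^{-d}\xi(k),\qquad u_k=A_1(B)\xi(k)+\sigma(1-B)^\nu A_2(B)\zeta(k), \tag{2}$$
where $\nu\ge0$ is a fixed integer and $\sigma\in[0,1]$ may depend on $N$. There are two cases:

- **LM:** $\lambda=0$ and $0<d<1/2$.
- **SLM:** $\lambda=\lambda_N\in(0,1]$ with $N\lambda\to\infty$, and $d>0$ is not an integer.

**Assumption 2.1.** $A_0,A_1,A_2$ are fixed real rational functions without poles in the closed unit disc. Also $A_0(1)A_1(1)\ne0$, and $A_2$ has no zero on the unit circle.

**Assumption 2.2.** Each of $\xi(0)$ and $\zeta(0)$ has an absolutely continuous density $p$ with $\int (p')^2/p<\infty$.

Assumption 2.1 is in force whenever we use (2), so $X$ is an ARFIMA or ARTFIMA process. Assumption 2.2 holds for Gaussian noise and is needed only for the sufficiency part of Theorem 4.2.

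**Remark 2.1.** The parameters $\sigma$ and $\nu$ measure the part of the error that is unrelated to the regressor. If $\sigma>0$ and $\nu=0$, the long-run covariance matrix of $(\xi(k),u_k)$ is nonsingular. If $\sigma>0$ and $\nu\ge1$, their spectral density matrix is singular at frequency zero only. This is the singularity associated with multicointegration (Kheifets and Phillips, 2023). We call $\sigma=0$ *perfect endogeneity*.

## 3 Background on Between-Block Dependence

### 3.1 The subsampling condition

MKN restart the regressor in each block. With the true errors, their subsamples are
$$\mathcal S_{i,b}=\{(x_k-x_{i-1},u_k):i\le k<i+b\},\qquad i=1,\dots,M,$$
where we take $M=N-b+1$. Thus $\mathcal S_{i,b}$ carries the same information as $\{(X(k),u_k):i\le k<i+b\}$. A statistic with subsample values $T_{i,b}$ has the subsampling distribution
$$\hat F_{M,b}(x)=\frac1M\sum_{i=1}^M\mathbb I\{T_{i,b}\le x\}.$$
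Let $\alpha_{\ell,b}$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over events $A$ determined by $\mathcal S_{1,b}$ and $A'$ determined by $\mathcal S_{1+\ell,b}$.

*(Subsampling Condition)* For each $\epsilon\in(0,1)$, $\max_{\epsilon N\le\ell\le N}\alpha_{\ell,b}\to0$.

### 3.2 Canonical correlation

Let $\rho_{\ell,b}$ be the largest correlation between a linear function of $\mathcal S_{1,b}$ and a linear function of $\mathcal S_{1+\ell,b}$. For Gaussian noise, $\alpha_{\ell,b}\le\rho_{\ell,b}\le2\pi\alpha_{\ell,b}$ (Kolmogorov and Rozanov, 1960). For blocks of an ARFIMA$(0,d,0)$ series alone, Bai and Taqqu (2017, Theorem 3.1 and Remark 3.1) showed that the canonical correlation has order $(b/\ell)^{1-2d}$ when $\ell>2b$. In that setting, dependence between blocks extends over lags of order $b$.

## 4 Admissible Block Lengths

### 4.1 The dependence range

For the bivariate series, the role of $b$ is taken by
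$$R_b=bL_b^2,\qquad L_b=\min\{b,\ 1+\log(b^\nu/\sigma)\}, \tag{3}$$
with $L_b=b$ when $\sigma=0$.

**Theorem 4.1.** Under LM, for all $b\ge C$ and $\ell\ge1$,
$$\rho_{\ell,b}\asymp\min\{1,(R_b/\ell)^{1-2d}\}.$$

To see where (3) comes from, take $u_k=\xi(k)$. A block then reveals its own innovations. Removing them from the shocks leaves $b$ exact linear measurements of the past. The weight that a combination of these measurements puts on lag $t$ behaves like $t^{d-1}$ times a polynomial of degree $b$ in $b/t$. Such a polynomial can vary on the scale $b^{-2}$ near zero, which corresponds to $t\asymp b^3$. Independent noise in $u_k$ lowers the usable degree from $b$ to $L_b$.

### 4.2 A necessary and sufficient condition

**Theorem 4.2.** Suppose Assumption 2.2 holds under LM or SLM, and let $b\to\infty$ with $b/N\to0$. The following are equivalent.

1. The subsampling condition holds.
2. For every sequence of measurable functions $t_N$ and every $x$, the statistics $T_{i,b}=t_N(\mathcal S_{i,b})$ satisfy $\hat F_{M,b}(x)-\mathbb P(T_{1,b}\le x)\to0$ in probability.
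3. $R_b=o\{N(1+N\lambda)^2\}$.

For fixed $\sigma$, condition 3 takes the following forms, in addition to $b=o(N)$.

| Errors | Order of $R_b$ | LM | SLM |
|---|---|---|---|
| $\sigma>0,\ \nu=0$ | $b$ | no restriction | no restriction |
| $\sigma>0,\ \nu\ge1$ | $b\log^2b$ | $b=o(N/\log^2N)$ | $b\log^2b=o(N^3\lambda^2)$ |
| $\sigma=0$ | $b^3$ | $b=o(N^{1/3})$ | $b=o(N\lambda^{2/3})$ |

Every intermediate exponent also occurs. Under LM with $\sigma=\exp(-N^a)$ and $0<a\le1/3$, the condition is $b=o(N^{1-2a})$. The block lengths that are admissible in all the models (2) are exactly those with $b=o(N^{1/3})$.

### 4.3 Size of tests beyond the threshold

MKN use the two-sided p-value $\hat p=M^{-1}\sum_i\mathbb I\{|T_N|<|T_{i,b}|\}$, where $T_N=T_{1,N}$.

**Theorem 4.3.** Under LM with $\sigma=0$, there is a sequence of linear statistics $T_N\xrightarrow{D}N(0,1)$ with the following property. Whenever $b\asymp N^\beta$ with $1/3<\beta<1$, the p-value $\hat p$ converges in distribution to a Bernoulli$(1/2)$ variable. The asymptotic size is therefore $1/2$ at every nominal level in $(0,1)$.

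### 4.4 General coefficients

The exact thresholds use the form (2). The insufficiency of $b=o(N)$ extends to the general LM linear processes of MKN.

**Theorem 4.4.** In place of (2), let $\eta_k=(\xi(k),\epsilon(k))'$ be i.i.d., centered and square integrable, with $\mathbb E\xi(0)^2=1$. Let $X(k)=\sum_{j\ge0}\phi(d,j)\xi(k-j)$, where $\phi(d,j)\sim j^{d-1}\varrho(j)$, $0<d<1/2$, and $\varrho$ is slowly varying. Let $u_k=\sum_{j\ge0}\psi_j\eta_{k-j}$ with $\sum\|\psi_j\|<\infty$. If $(\sum_j\psi_j)\eta_0=a\xi(0)$ almost surely for some $a\neq0$, then the subsampling condition fails for some $b\to\infty$ with $b=o(N)$.

## 5 Implications for Simulation Designs

MKN simulate AR(1) and MA(1) errors whose Gaussian innovations have correlation $r\in\{\pm0.5,\pm1\}$ with $\xi(k)$. They take $b\asymp N^{1/2}$ and, under SLM, $N^{-1/3}\le\lambda\le N^{-1/6}$. With shocks as in (2), and after rescaling $u_k$, these designs have $\nu=0$ and $\sigma\asymp(1-r^2)^{1/2}$.

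Theorem 4.2 verifies the subsampling condition in all designs with $r=\pm0.5$. It also does so in the SLM designs with $r=\pm1$, where $b\asymp N^{1/2}$ is admissible exactly when $\lambda N^{3/4}\to\infty$. In the LM designs with $r=\pm1$, the condition fails for every $d$.

This last conclusion concerns a hypothesis of the theorems of MKN. It does not decide whether their two particular statistics can be subsampled in those designs. It does show that any proof must use properties specific to those statistics.

## 6 Application to the Drift of the Regressor

The same threshold governs a classical estimator. Suppose that $x_k=\mu k+\sum_{j\le k}X(j)$ and that $u_k$ is observed, as it is when $f$ is known. Let $\hat\mu_{i,b}$ be the best linear unbiased estimator of $\mu$ from $\mathcal S_{i,b}$, and let $v_b$ be its variance.

**Theorem 6.1.** Under LM, $v_b\asymp R_b^{2d-1}$ for $b\ge C$. If the noise is Gaussian and $T_{i,b}=(\hat\mu_{i,b}-\mu)/v_b^{1/2}$, then for each fixed $x$,
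$$\mathbb E\{\hat F_{M,b}(x)-\Phi(x)\}^2\asymp\min\{1,(R_b/M)^{1-2d}\},$$
where $\Phi$ is the standard normal distribution function.

From the regressor alone, the best linear estimator has variance of order $N^{2d-1}$, the same order as $x_N/N$ (Adenstedt, 1974; see Ginovyan, 2026, for a survey). Under perfect endogeneity, observing the errors reduces this to $N^{3(2d-1)}$. When $\nu\ge1$ and $\sigma>0$ is fixed, the order is $(N\log^2N)^{2d-1}$. In both cases $x_N/N$ has asymptotic efficiency zero.

## 7 Concluding Remarks

In the models (2), the admissible block lengths are determined by endogeneity and tempering. The memory parameter affects only how quickly dependence decays beyond the range. Block length rules derived for scalar series therefore need not carry over to a regression.

We have not identified limiting constants, and we have worked with true errors rather than residuals. Exact thresholds for the general coefficients of Theorem 4.4 remain open.

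## A Technical Details and Proofs

For a power series $F=\sum F_jz^j$, let $\|F\|$ and $\|F\|_1$ be the $\ell^2$ and $\ell^1$ norms of its coefficients. Put $q=e^{-\lambda}$, $(1-z)^{-d}=\sum\phi_tz^t$ and $\Pi_k=\prod_{l=1}^k(1-d/l)$. Then
$$0<\phi_t=t^{d-1}/\Gamma(d)+O(t^{d-2}),\qquad |\Pi_k|\asymp(1+k)^{-d},$$
the latter because $d$ is not an integer. Write $A_i=D_i/D$ with polynomials $D_i,D$, where $D$ has no zero in the closed unit disc.

Let $\mathcal H_b$ consist of the variables $Y=P(B)X(0)+Q(B)u_0$, where $P,Q$ are real polynomials of degree less than $b$. Then $Y=\sum_{j\ge0}\{F_j\xi(-j)+G_j\zeta(-j)\}$, with
$$F=PA_0(1-qz)^{-d}+QA_1,\qquad G=\sigma(1-z)^\nu A_2Q,\qquad \mathbb EY^2=\|F\|^2+\|G\|^2. \tag{A.1}$$

### A.1 Upper bounds

**Lemma A.1.** Let $n\ge1$, $\deg P\le n$, $E=P(1-qz)^{-d}$ and $c_k=q^k\Pi_kE_{n-k}$ for $0\le k\le n$. Then
$$E_{n+t}=q^tt\phi_t\sum_{k=0}^n\frac{c_k}{t+k},\qquad t\ge1. \tag{A.2}$$
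Every real vector $(c_0,\dots,c_n)$ arises from some $P$. Moreover, $\sum|c_k|\le C^n\max_{1\le t\le n+1}|E_{n+t}|$.

*Proof.* The map $P\mapsto(E_0,\dots,E_n)$ is triangular with unit diagonal, which gives the second claim.

For (A.2), rescale $z$ so that $q=1$. By linearity we may take $P=z^{n-k}P_k$, where $P_k$ is the Taylor polynomial of degree $k$ of $(1-z)^d$. Then $E_i=\mathbb I\{i=n-k\}$ for $i\le n$. Comparing coefficients gives $dP_k+(1-z)P_k'=d\Pi_kz^k$. Hence $U=P_k(1-z)^{-d}$ satisfies $U'=\Pi_kz^k\{(1-z)^{-d}\}'$. Thus $(t+k)U_{t+k}=\Pi_kt\phi_t$, which is (A.2).

For the last claim, normalize the maximum to be at most one, and put $\omega=(2n+1)!/n!$. The polynomial $p(t)=\prod_{l=0}^n(t+l)\sum_kc_k/(t+k)$ has degree at most $n$. By (A.2), $|p(t)|\le C^n\omega$ at $t=1,\dots,n+1$. Lagrange interpolation gives $|p(-k)|\le C^n\omega^22^n/n!$ for $0\le k\le n$. Since $|c_k|=|p(-k)|/\{k!(n-k)!\}$, we get $\sum|c_k|\le C^n4^n(\omega/n!)^2$. Finally $\omega/n!\le(2n+1)4^n$. $\square$

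The next lemma is a discrete inequality of Remez type, in the spirit of Coppersmith and Rivlin (1992). Damping by a Chebyshev "needle" polynomial is a standard device of approximation theory.

**Lemma A.2.** Let $1\le m\le n$ be integers and $h$ a real polynomial of degree at most $m$. For real $J\ge Cn$ and complex $|x|\le1/J$,
$$|h(x)|\le CJ^{1/2-d}\exp\{Cm(n/J)^{1/2}\}\Big\{\sum_{n\le t\le J}t^{2d-2}h(1/t)^2\Big\}^{1/2}.$$

*Proof.* Assume that the sum is at most one. Put
$$p=\lceil2d\rceil+5,\quad K=2(p+2)^{3/2},\quad \bar y=(p+2)m,\quad s=\lceil Km(n/J)^{1/2}\rceil.$$
For $J\ge K^2n$ we have $1\le s\le m$. Change variables by $t=Js^2/y^2$.

*Nodes.* For $s\le k\le s+pm$, the values of $t$ with $y\in[k,k+1/2]$ form a subinterval of $[n,J]$ of length at least $Js^2/(4k^3)\ge1$. It contains an integer $t_k$ whose term in the sum is at most $8k^3/(Js^2)$. Let $y_k$ be the corresponding value of $y$. Then
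$$|h(1/t_k)|\le CJ^{1/2-d}s^{1/2}(k/s)^{2d}.$$

*Damping.* Choose an odd integer $a\in[m/(3s),m/s]$, and set
$$w(y)=\frac{\sin\{a\arcsin(y/\bar y)\}}{ay/\bar y}.$$
This is an even polynomial of degree $a-1$, and $|w(y_k)|\le3(p+2)s/k$. The coefficient of $v^j$ in $\sin(a\arcsin v)$ has modulus at most $a^j/j!$. Therefore $|w(y)|\ge2-\sinh1>1/2$ for complex $|y|\le s$.

The function $g(y)=h(y^2/(Js^2))w(y)^{2s+p}$ is a polynomial in $y^2$ of degree at most $pm$, and
$$|g(y_k)|\le C^sJ^{1/2-d}(s/k)^{2s+5}. \tag{A.3}$$

*Interpolation.* For $|y|\le s$, the Lagrange weight of the node $y_k^2$ has modulus at most
$$\prod_{l\ge s}(1+s^2/l^2)\prod_{l\ne k}\frac{y_l^2}{|y_l^2-y_k^2|}.$$
The first product is at most $e^{2s}$. In the second, each factor with $l=k\pm1$ is at most $5k$. The factors with $l\ge k+2$ contribute at most
$$\prod_{l\ge k+2}\frac{l^2}{l^2-(k+1)^2}=\binom{2k+2}{k+1}\le4^{k+1}.$$
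Those with $l\le k-2$ contribute at most
$$\prod_{i=s+1}^{k-1}\frac{i^2}{k^2-i^2}\le4k\,4^{-k}(ek/s)^{2s}.$$
For $k>s$ this follows from $\prod_{i=1}^{k-1}i^2/(k^2-i^2)=\binom{2k-1}{k}^{-1}$ and $s!\ge(s/e)^s$. For $k=s$ it is trivial.

Each weight is thus at most $C^s(k/s)^{2s+3}$. Summing against (A.3) gives $|g(y)|\le C^sJ^{1/2-d}$. Divide by $|w(y)|^{2s+p}$ and use $s\le1+Km(n/J)^{1/2}$. $\square$

**Lemma A.3.** Let $Y\in\mathcal H_b$ with $\mathbb EY^2\le1$. For $j\ge Cb$,
$$|G_j|\le Ce^{-cj},\qquad |F_j|\le Cj^{-1/2}\exp\{C(R_b/j)^{1/2}-c\lambda j\}. \tag{A.4}$$
Under LM, $|P(1)|\le CR_b^{1/2-d}$, and for $j\ge CR_b$,
$$\Big|F_j-\frac{P(1)A_0(1)}{\Gamma(d)}j^{d-1}\Big|\le CR_b^{3/2-d}j^{d-2}. \tag{A.5}$$
In particular, $|F_j|\le CR_b^{1/2-d}j^{d-1}$ for these $j$.

*Proof.* Put $E=PD_0(1-qz)^{-d}$ and $\tilde F=DF=E+QD_1$. Choose $n=b+O(1)$ larger than the degrees of $PD_0$, $QD_1$ and $(1-z)^\nu D_2Q$. We have $\|\tilde F\|+\|DG\|\le C$. By Lemma A.1,
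$$\tilde F_{n+t}=q^t\phi_tH(1/t)\quad(t\ge1),\qquad H(x)=\sum_{k=0}^n\frac{c_k}{1+kx}.$$
We claim that, for $m=\lceil C_1L_b\rceil$ with $C_1\ge d$ large enough,
$$\sum_k|c_k|(k/n)^{m+1}\le n^{1/2-d}e^m. \tag{A.6}$$

If $L_b=b$, this follows from the last part of Lemma A.1. Otherwise $\sigma>0$, and $\sigma\|(1-z)^\nu Q\|\le C$ because $D_2$ has no zero on the circle. A polynomial $U$ of degree less than $n$ satisfies $\|U\|\le n\|(1-z)U\|$. Hence $\|Q\|$ and $\|E\|$ are at most $Cb^\nu/\sigma\le Ce^{L_b}$. Since $|\Pi_k|(k/n)^{m+1}\le Cn^{-d}$, the Cauchy–Schwarz inequality gives (A.6).

Let $h$ be the Taylor polynomial of $H$ of degree $m$. By (A.6), for $t\ge3n$,
$$\phi_t|H(1/t)-h(1/t)|\le\phi_tn^{1/2-d}(en/t)^{m+1}\le Cn^{3/2}t^{-2}. \tag{A.7}$$
It follows that $\sum_{3n\le t\le J}t^{2d-2}h(1/t)^2\le Ce^{2\lambda J}$. Apply Lemma A.2 with $\max(3n,m)\asymp b$ in place of $n$. For $J\ge Cb$, it gives
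$$\sup_{|x|\le1/J}|h(x)|\le CJ^{1/2-d}\exp\{C(R_b/J)^{1/2}+\lambda J\}. \tag{A.8}$$
Taking $J=t/2$ yields $|\tilde F_{n+t}|\le Ct^{-1/2}\exp\{C(R_b/t)^{1/2}-\lambda t/2\}$ for $t\ge Cb$.

The coefficients $\delta_i$ of $1/D$ decay geometrically, so
$$F_j=\sum_{i\le j/2}\delta_i\tilde F_{j-i}+O(e^{-cj}). \tag{A.9}$$
As $\lambda\le1$, this proves the bound on $F_j$ in (A.4). The bound on $G_j$ follows in the same way, since $DG$ is a polynomial of degree less than $n$.

Under LM, $h(0)=\lim_tE_{n+t}/\phi_t=P(1)D_0(1)$. Take $J=CR_b$ in (A.8). This bounds $P(1)$, and the Schwarz lemma gives $|h(1/t)-h(0)|\le CR_b^{3/2-d}/t$ for $t\ge J$. Together with (A.7),
$$\tilde F_j=h(0)j^{d-1}/\Gamma(d)+O(R_b^{3/2-d}j^{d-2}),\qquad j\ge CR_b.$$
Substituting in (A.9) proves (A.5). $\square$

To pass from coefficients to mixing, we absorb the remote past into a shift of the recent innovations. This device goes back to Gorodetskii (1977), and the estimate for shifted product measures to Shepp (1965).

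**Lemma A.4.** Let $\Delta_\ell=\sum_{j\ge\ell}(\sup F_j^2+\sup G_j^2)$, with suprema over the unit ball of $\mathcal H_b$. Under Assumption 2.2, $\alpha_{\ell,b}\le C\Delta_\ell^{1/2}$.

*Proof.* We may assume $\Delta_\ell\le1/2$. Write an orthonormal basis of $\mathcal H_b$ as a vector $U\eta+Z$. Here $\eta$ contains the $2\ell$ innovations at times $-\ell+1,\dots,0$, and $Z$ is a function of the earlier innovations.

We have $\mathbb E\|Z\|^2=\Delta_\ell$ and $UU'=I-\operatorname{Cov}Z\ge I/2$. The basis therefore equals $U(\eta+\delta)$, where $\delta=U'(UU')^{-1}Z$ satisfies $\|\delta\|^2\le2\|Z\|^2$.

For either innovation density, $\int\{p(x-a)^{1/2}-p(x)^{1/2}\}^2dx\le Ca^2$. Squared Hellinger distance is subadditive over products. So, given the earlier innovations, the law of the basis is within total variation $C\|\delta\|$ of the law of $U\eta$. The block ending at time $-\ell$ is a function of those earlier innovations. Hence $\alpha_{\ell,b}\le C\mathbb E\|\delta\|$. $\square$

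### A.2 A block statistic that depends on the remote past

The construction uses Chebyshev–Markov rational functions; see Borwein and Erdélyi (1995). We verify the properties needed.

**Lemma A.5.** There is $c_0>0$ with the following property. Suppose $J\ge3b$ and $J(1+\lambda J)^2\le c_0R_b$, and under SLM also $\lambda J\ge1$. Then some $Y\in\mathcal H_b$ has $F=V\kappa$, where:

(a) $V$ is a polynomial of degree at most $b$, with $V(1)=1$ and $\|V\|_1\le1+C/b$.

(b) $\kappa=\sum_{t\ge1}\kappa_tz^t$ with $\kappa_t\asymp\chi(t)t^d/(t+J)$. Under LM, $\chi\equiv1$. Under SLM, $0<\chi(t)\le\min(1,e^{9-t/J})$, and $\chi\ge1/2$ on $[0,J]$.

(c) $G$ is a polynomial of degree at most $b$, with $\|G\|^2\le C(b/J)J^{2d-1}$.

Under LM, if $J/R_b\to0$, then $\kappa_t=\{1+o(1)\}t\phi_t/(t+J)$ uniformly in $t$.

*Proof.* Let $n=\lfloor b/3\rfloor$ and $m=\lfloor c_1L_b\rfloor$, where $c_1\le1/20$ is fixed in Step 4. Given $c_1$, take $c_0$ small. The hypotheses then force $L_b$ and $b$ to be large, and give
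$$1\le m\le n/2,\qquad m(n/J)^{1/2}\ge72(1+\lambda J). \tag{A.10}$$

*Step 1: a target function.* Expand $\exp\{\lambda Jw/(1-w)\}=\sum a_iw^i$, where $a_0=1$ and $a_i\ge0$. Put
$$\Psi(t)=\sum_{i\le4\lambda J}a_i\Big(\frac t{t+J}\Big)^i,\qquad \chi(t)=q^t\Psi(t),\qquad g_0(t)=\frac{\Psi(t)}{t+J}.$$
For $t\ge0$ and $w=t/(t+J)$, the numbers $q^ta_iw^i$ form a probability distribution with mean $\lambda t(1+t/J)$. Hence $\chi\le1$, and Markov's inequality gives $\chi\ge1/2$ on $[0,J]$.

For complex $t$ with $|t/(t+J)|\le3$,
$$|\Psi(t)|\le6^{4\lambda J}\sum a_i2^{-i}\le e^{9\lambda J}.$$
This applies for $t\ge0$, where it gives the remaining bound on $\chi$. It also applies on the circle $\mathcal C=\{|\tau+J|=J/2\}$.

*Step 2: a rational function with available poles.* Let $k_l=n-(l-1)\lfloor n/(2m)\rfloor\in[n/2,n]$ for $1\le l\le m$. Define
$$\Theta(t)=\frac{\prod_l(\sqrt t+i\sqrt{k_l})^2+\prod_l(\sqrt t-i\sqrt{k_l})^2}{2\prod_l(t+k_l)}.$$
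This is a real rational function of $t$, bounded at infinity, with $|\Theta(t)|\le1$ for $t\ge0$. Its residue at $-k_l$ has modulus at most
$$\frac{(4n)^m}{\{n/(4m)\}^{m-1}(l-1)!(m-l)!}.$$
These moduli sum to at most $nC^m$.

For $\tau\in\mathcal C$ we have $\Theta(\tau)=(Z+Z^{-1})/2$, where $Z=\prod_l(1+v_l)/(1-v_l)$ and $v_l=(-k_l/\tau)^{1/2}$. Here $|v_l|\le1$ and $\operatorname{Re}v_l\ge(n/J)^{1/2}/2$. Since $|(1+v_l)/(1-v_l)|^2\ge1+\operatorname{Re}v_l$, (A.10) gives
$$|\Theta(\tau)|\ge\tfrac14\exp\{m(n/J)^{1/2}/8\}\ge4e^{9\lambda J},\qquad\tau\in\mathcal C. \tag{A.11}$$

*Step 3: moving the pole.* Set
$$g(t)=\frac1{2\pi i}\oint_{\mathcal C}\frac{g_0(\tau)}{t-\tau}\Big\{1-\frac{\Theta(t)}{\Theta(\tau)}\Big\}d\tau.$$
As a function of $t$, the integrand vanishes at infinity and has only the simple poles $-k_l$. Thus $g(t)=\sum_lc_{k_l}/(t+k_l)$, and the coefficients are real by symmetry. Since $|k_l+\tau|\ge J/4$, (A.11) gives $\sum|c_{k_l}|\le C^mn/J$.

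For $t\ge0$, Cauchy's formula and $|t-\tau|\ge(t+J)/2$ give
$$|g(t)-g_0(t)|\le\frac{2e^{9\lambda J}}{(t+J)\min_{\mathcal C}|\Theta|}\le\frac1{2(t+J)}.$$
Put $\kappa_t=q^tt\phi_tg(t)$. As $\Psi(t)\ge1$, part (b) follows. The final assertion of the lemma follows from the same display and the first inequality in (A.11).

*Step 4: realization in the block.* By Lemma A.1, with the other $c_k$ equal to zero, there are polynomials $P_*,Q_*$ of degree at most $n$ such that
$$P_*(1-qz)^{-d}+Q_*=z^n\kappa,\qquad \|Q_*\|_1=\sum_k\frac{|c_k|}{q^k|\Pi_k|}\le C^m\frac{n^{d+1}}J.$$
Here we used $\lambda n\le m$, which follows from (A.10). Let $S=n^{-1}\sum_{i=0}^{n-1}z^i$ and $W=D_0D_1$, and take
$$P=DD_1SP_*/W(1),\qquad Q=DD_0SQ_*/W(1). \tag{A.12}$$
Both have degree less than $b$. By (A.1), $F=V\kappa$ with $V=z^nWS/W(1)$. Since $W-W(1)$ is divisible by $1-z$ and $\|(1-z)S\|_1=2/n$, part (a) holds.

Also $G=\sigma(1-z)^\nu D_0D_2SQ_*/W(1)$, and $\|(1-z)^\nu S\|\le Cn^{-1/2-\min(\nu,1)/2}$. Therefore
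$$\|G\|\le C^m\sigma b^{-\min(\nu,1)/2}(n/J)^{d+1/2}J^{d-1/2},$$
with $C$ independent of $c_1$. Because $\sigma\le1$,
$$\sigma b^{-\min(\nu,1)/2}\le(\sigma/b^\nu)^{1/(2\nu+1)}\le e^{-(L_b-1)/(2\nu+1)}.$$
For $c_1$ small enough this offsets the factor $C^m$, which proves (c). $\square$

### A.3 Proofs of the theorems

Write $\gamma_F(\ell)=\sum_jF_jF_{j+|\ell|}$. If $F=V\kappa$, then
$$\gamma_F(\ell)=\sum_{i,i'}V_iV_{i'}\gamma_\kappa(\ell+i-i'). \tag{A.13}$$
Under Lemma A.5(a), the weights $V_iV_{i'}$ sum to one and their negative parts sum to $O(1/b)$.

**Proof of Theorem 4.1.** For the upper bound we may assume $\ell\ge CR_b$. Two unit-variance linear functions of blocks at lag $\ell$ have covariance $\sum_j(F_{j+\ell}F'_j+G_{j+\ell}G'_j)$. We apply Lemma A.3 to both.

The $G$ terms contribute $O(e^{-c\ell})$. By Cauchy–Schwarz, the $F$ terms with $j\le CR_b$ contribute $O\{(R_b/\ell)^{1-d}\}$. The remaining terms contribute at most
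$$CR_b^{1-2d}\sum_{j\ge1}j^{d-1}(j+\ell)^{d-1}\le C(R_b/\ell)^{1-2d}.$$

For the lower bound, first suppose $c_0R_b\ge C_2b$, with $C_2$ large. Apply Lemma A.5 with $J=c_0R_b$. Part (b) gives $\gamma_\kappa(\ell)\asymp(J+|\ell|)^{2d-1}$, and (A.13) gives the same order for $\gamma_F$. By (c), $\gamma_G$ vanishes for $\ell>b$ and is bounded in modulus by $CC_2^{-1}J^{2d-1}$. So the time shifts $Y_\ell$ of $Y$ satisfy
$$\operatorname{Cov}(Y_0,Y_\ell)\asymp(R_b+\ell)^{2d-1},\qquad\ell\ge0. \tag{A.14}$$

If instead $c_0R_b<C_2b$, use (A.12) with $n=\lfloor b/3\rfloor$, $P_*=S$ and $Q_*=0$. Then $G=0$ and $F=V\kappa$, where $V=WS/W(1)$ satisfies (a) and $\kappa=S(1-z)^{-d}$. Now $\kappa_t\asymp(t+1)^d/(t+b)$ and $R_b\asymp b$, so (A.14) holds again. Dividing by the variance finishes the proof. $\square$

**Proof of Theorem 4.2.** *1 implies 2.* This is the usual bound $\operatorname{Var}\hat F_{M,b}(x)\le M^{-1}+2M^{-1}\sum_{1\le\ell<M}\alpha_{\ell,b}$.

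*3 implies 1.* Let $\ell\ge\epsilon N$. Under LM, Lemma A.3 gives $\Delta_\ell\le C(R_b/\ell)^{1-2d}\to0$. Under SLM, condition 3 gives $(R_b/j)^{1/2}=o(\lambda j)$ uniformly in $j\ge\epsilon N$. Then (A.4) yields
$$\Delta_\ell\le C\sum_{j\ge\ell}j^{-1}e^{-c\lambda j}\le C/(\lambda\ell)\to0.$$
Lemma A.4 applies in both cases.

*2 implies 3.* Suppose 3 fails. Along a subsequence, Lemma A.5 then applies with $J=\epsilon N$ for a small fixed $\epsilon>0$, and $b/J\to0$. By (b), $0\le\gamma_\kappa\le CJ^{2d-1}$, and $\gamma_\kappa(\ell)\ge cJ^{2d-1}$ for $|\ell|\le J/2$.

Let $T_{i,b}$ be the standardized shifts of $Y$, with autocorrelation $\gamma(\ell)$. By (A.13) and (c), $\gamma(\ell)\ge-o(1)$ uniformly in $\ell$, and $\gamma(\ell)\ge c$ for $0\le\ell\le J/6$.

Since $\sup_t\kappa_t\le CJ^{d-1}$, the largest coefficient of any innovation in $T_{i,b}$ tends to zero. Lindeberg's theorem makes $(T_{1,b},T_{1+\ell,b})$ asymptotically normal along any sequence of lags for which $\gamma(\ell)$ converges. Hence, uniformly in $\ell$,
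$$\operatorname{Cov}(\mathbb I\{T_{1,b}\le0\},\mathbb I\{T_{1+\ell,b}\le0\})=\frac{\arcsin\gamma(\ell)}{2\pi}+o(1).$$
It follows that $\operatorname{Var}\hat F_{M,b}(0)$ stays away from zero. As $\hat F_{M,b}(0)$ is bounded, statement 2 fails. $\square$

**Proof of Theorem 4.3.** For each large $b$, apply Lemma A.5 with $J_b=b^3/\log b$, and let $T_{i,b}$ be the standardized shifts of $Y$. The $G$ part is negligible by (c). By the last assertion of the lemma and dominated convergence,
$$J_b^{1-d}\kappa_{\lceil J_bx\rceil}\to\frac{x^d}{\Gamma(d)(1+x)}\quad\text{in }L^2(0,\infty).$$
By (a) and $b/J_b\to0$, the same limit holds with $F$ in place of $\kappa$.

Now let $b\asymp N^\beta$. Since $N/J_b\to0$, continuity of translation in $L^2$ gives $\max_{i\le M}\mathbb E(T_{i,b}-T_{M,b})^2\to0$.

The statistics $T_N$ and $T_{M,b}$ both end at time $N$, and $J_N/J_b\to\infty$. Normalized dilations of an $L^2$ function converge weakly to zero, so the covariance of these statistics tends to zero. By Lindeberg's theorem they converge jointly to independent standard normal variables. Therefore
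$$\hat p=\mathbb I\{|T_N|<|T_{M,b}|\}+o_P(1),$$
and the event has limiting probability $1/2$. $\square$

**Proof of Theorem 4.4.** For $0<t\le1$, consider
$$\frac1{a\sqrt b}\sum_{1\le k\le bt}u_k\qquad\text{and}\qquad\frac d{b^{d+1/2}\varrho(b)}\sum_{1\le k\le bt}X(k).$$
By absolute summability, the first sum differs from $b^{-1/2}\sum_{1\le k\le bt}\xi(k)$ by $o(1)$ in $L^2$. By regular variation, the rescaled coefficients of the $\xi(k)$ in the two sums converge in $L^2(\mathbb R)$ to
$$\mathbb I_{[0,t]}(v)\qquad\text{and}\qquad(t-v)_+^d-(-v)_+^d.$$
As in Davydov (1970), Lindeberg's theorem gives joint convergence to the Wiener integrals of these kernels. For a fixed integer $K\ge1$, the convergence is also joint with that of the normalized sum of $u_k$ over the block $Kb$ steps earlier, whose kernel is $\mathbb I_{[-K,1-K]}$.

The displayed kernels span a dense subspace of $L^2(-\infty,1]$. Indeed, let $g$ be orthogonal to all of them. Then $g=0$ on $[0,1]$, and differentiating in $t$ gives, for $0<t<1$,
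$$0=\int_0^\infty(t+v)^{d-1}g(-v)\,dv=\frac1{\Gamma(1-d)}\int_0^\infty e^{-ts}s^{-d}\int_0^\infty e^{-sv}g(-v)\,dv\,ds.$$
Analyticity in $t$ and two applications of the uniqueness of Laplace transforms give $g=0$.

Finite linear combinations from the later block thus have limiting correlation arbitrarily close to one with the sum over the earlier block. Comparing their signs shows that $\alpha_{Kb,b}\to1/4$ for each fixed $K$. To finish, take $b=\lfloor N/K_N\rfloor$ with $K_N\to\infty$ sufficiently slowly. $\square$

**Proof of Theorem 6.1.** We have $v_b=\min\{\mathbb EY^2:Y\in\mathcal H_b,\ P(1)=1\}$. Lemma A.3 gives $v_b\ge cR_b^{2d-1}$. The variable in (A.14) has variance of order $R_b^{2d-1}$, and $F_j\asymp j^{d-1}$ for all large $j$. By (A.5) it has $|P(1)|\asymp1$, so $v_b\le CR_b^{2d-1}$.

For Gaussian noise, $\hat F_{M,b}(x)$ is unbiased for $\Phi(x)$. The upper bound on its variance follows by summing Theorem 4.1 over lags, using $\alpha_{\ell,b}\le\rho_{\ell,b}$.

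For the lower bound, let $\bar T=M^{-1}\sum_iT_{i,b}$. Gaussian regression gives $\operatorname{Cov}(\hat F_{M,b}(x),\bar T)=-\Phi'(x)\operatorname{Var}\bar T$. Hence
$$\operatorname{Var}\hat F_{M,b}(x)\ge\Phi'(x)^2\operatorname{Var}\bar T.$$
The statistic $T_{i,b}$ has $P(1)=v_b^{-1/2}\asymp R_b^{1/2-d}$. By (A.5), for $j\ge CR_b$ its coefficients $F_j$ have one sign and modulus at least $cR_b^{1/2-d}j^{d-1}$. Consequently,
$$\operatorname{Var}\bar T\ge\sum_{j\ge CR_b}\Big(\frac1M\sum_{i=0}^{M-1}F_{j+i}\Big)^2\ge c\Big(\frac{R_b}{R_b+M}\Big)^{1-2d}.\qquad\square$$
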